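\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\N{\mathbb{N}}
\newcommand\F{\mathbb{F}}
\newcommand\New{{\rm New}}
\newcommand\ini{{\rm in}}
\newcommand\ord{{\rm ord}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\title{$A$-Hypergeometric Polynomials \\ and Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Abstract:
Let $A$ be a connected configuration with distinct columns whose kernel has dimension at least two.
We prove that, for a set of marginal sums of density one, the $A$-hypergeometric polynomial is irreducible over $\C$ up to a monomial factor.
For these marginal sums, an $A$-hypergeometric random vector is not a sum of two independent non-constant vectors, in contrast with the $2\times2$ table.
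Larger two-way tables with positive marginal sums have no exceptions, while for other $A$ there can be infinitely many.
The proof combines Newton polytopes with reduction modulo primes in short intervals.

\section{Introduction}

Throughout, $\N=\{0,1,\ldots\}$, and $A=(a_1,\ldots,a_n)$ is a $d\times n$ integer matrix of rank $d$ whose row space contains $(1,\ldots,1)$.
Each $\beta\in\N A$ determines the polynomial
\[
 Z(\beta)=Z_A(\beta;p)=\sum_{u\in\N^n,\ Au=\beta}\frac{p^u}{u!}.
\]
For $p\in\R_{>0}^n$ it normalizes the $A$-hypergeometric distribution $P(U=u)=p^u/(u!\,Z)$.
The total count $u_1+\cdots+u_n$ is a linear function of $\beta$, which we write $|\beta|$.

Takayama, Kuriki and Takemura \cite{tkt} proved that the moment map $E[U]$ identifies the generalized odds ratios with the relative interior of the Newton polytope $\New(Z)$, when this polytope has dimension $n-d$.
They also proved a local Gaussian limit along interior rays $k\beta$.
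For the $2\times2$ table, one fact explains both results: $Z$ splits into binomials with positive coefficients \cite{ky}.
Thus $U$ is a sum of independent two-point vectors, $\New(Z)$ is the Minkowski sum of their segments, and the moment map is a sum of logistic functions.

In higher dimension the Newton polytope still has many Minkowski decompositions.
For totally unimodular $A$, for instance, $\New(Z(k\beta))$ is the sum of $k$ copies of $\New(Z(\beta))$.
We ask whether any such decomposition is induced by a factorization of $Z$.
We show that for almost all $\beta$ none is, provided that the columns of $A$ are distinct, $A$ is not a direct sum, and $n-d\ge2$.

We know of no earlier general result on this question.
Reducibility of the $A$-hypergeometric \emph{system} is understood \cite{beukers}, \cite{sw}, but it concerns monodromy and not the factors of a solution.
Bogdanov and Sadykov \cite{bs} take a form of irreducibility as a hypothesis in their study of amoebas of hypergeometric polynomials.
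The polytope criterion of Ostrowski and Gao \cite{gao1} requires an indecomposable Newton polytope, so it does not apply to dilates.
In one variable, irreducibility over $\Q$ of Laguerre and Bessel polynomials is studied with $\ell$-adic Newton polygons and primes in short intervals, following Schur; see \cite{filaseta} and, for recent work, \cite{ddln}.
We borrow that method for the edges of $\New(Z)$.
It leaves open the possibility of factors of small degree, and removing those is our main task.

In section \ref{sec:main} we state Theorem \ref{th:main} and show that it cannot be extended to all large $\beta$.
In section \ref{sec:tables} we prove Theorem \ref{th:tables}, which covers all positive marginal sums of two-way tables other than $2\times2$.
The rest of the paper proves Theorem \ref{th:main}.
Section \ref{sec:edges} treats the edges of the Newton polytope.
Section \ref{sec:lucas} shows that a small factor of $Z(\beta)$ divides, modulo a prime, a polynomial $Z(\beta_0)$ whose Newton polytope we can choose.
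In section \ref{sec:two} we choose a triangle and settle the case $n-d=2$.
The general case follows in section \ref{sec:general}.

\section{Factorization and Independent Summands}\label{sec:main}

Monomial factors of $Z$ only translate its Newton polytope.
We therefore use the word \emph{irreducible} for elements of the Laurent polynomial ring, in which monomials are units.
We call $A$ \emph{connected} if ${\rm Ker}\,A$ does not split as a direct sum along a partition of the coordinates into two non-empty sets.
This is connectedness of the matroid of columns.

The number of $\beta\in\N A$ with $|\beta|\le X$ has order $X^d$.
A statement holds for \emph{almost all} $\beta$ if it fails for only $o(X^d)$ of them.

\begin{theorem}\label{th:main}
Suppose that $A$ is connected, that its columns are distinct, and that $n-d\ge2$.
Then $Z(\beta;p)$ is irreducible over $\C$ for almost all $\beta\in\N A$.
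\end{theorem}

None of the hypotheses can simply be omitted.
For a direct sum, $Z$ is the product of the polynomials of the summands.
For $n-d=1$, it is a monomial times a polynomial in one Laurent monomial, so it splits into binomials.
For $A=(1,1,1)$, it is $(p_1+p_2+p_3)^\beta/\beta!$.

\begin{corollary}\label{cor:indep}
Under the hypotheses of Theorem \ref{th:main}, almost all $\beta$ have the following property.
For every $p\in\R_{>0}^n$, if $U$ has the law of $V+W$ with $V$ and $W$ independent, then $V$ or $W$ is constant.
\end{corollary}

{\it Proof}.
Both $V$ and $W$ have finite support, and after opposite translations both take values in $\Z^n$.
The product of their generating functions is $Z(\beta;p_1x_1,\ldots,p_nx_n)/Z(\beta;p)$.
Hence one of them is a monomial. \qed

\begin{example}\rm
Consider $I\times J\times K$ tables with all two-way marginal sums fixed.
Any two cells lie in a $2\times2\times2$ subtable, which supports a circuit, so $A$ is connected.
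The theorem applies whenever $I,J,K\ge2$ and $(I-1)(J-1)(K-1)\ge2$.
\end{example}

\begin{example}\rm\label{ex:0134}
The matrix
\[
 A=\begin{pmatrix}1&1&1&1\\0&1&3&4\end{pmatrix}
\]
satisfies the hypotheses.
For $\beta=(k,2k)$, the polynomial $k!\,Z$ is the constant term of $\Phi^k$, where $\Phi(t)=p_1t^{-2}+p_2t^{-1}+p_3t+p_4t^2$.
On the hypersurface $p_1p_3^2+p_2^2p_4=0$ we have $\Phi(-p_2/(p_3t))=-\Phi(t)$.
So this binomial divides $Z$ for every odd $k\ge3$.
For example,
\[
 Z((5,10);p)=\tfrac1{12}\,(p_1p_3^2+p_2^2p_4)(3p_1p_4+2p_2p_3).
\]
For odd $k\ge5$ there are at least four terms, and $Z$ is reducible.
Thus ``almost all $\beta$'' cannot be replaced by ``all large multiples of an interior point''.
\end{example}

We write $\ini_wf$ for the sum of the terms of $f$ of least weight with respect to $w\in\R^n$.
Recall that $\ini_w(ff')=\ini_wf\cdot\ini_wf'$ and $\New(ff')=\New(f)+\New(f')$.
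In particular, all exponents $u$ of a factor of $Z$ have the same value of $Au$, called its $A$-degree.
Up to a monomial, such a factor lies in the group ring of the lattice $L={\rm Ker}\,A\cap\Z^n$.

\section{Two-Way Contingency Tables}\label{sec:tables}

For $I\times J$ tables with row sums $r_i$ and column sums $c_j$, the polynomial $Z$ is the coefficient of $y^c$ in $\prod_i(\sum_jp_{ij}y_j)^{r_i}/r_i!$.
It is a Lauricella polynomial $F_D$ when $I=2$, and it is the generic permanent when all marginal sums are $1$.
The next theorem extends the classical irreducibility of the permanent.

\begin{theorem}\label{th:tables}
Let $I,J\ge2$ and $(I,J)\ne(2,2)$.
For all positive marginal sums, $Z$ is irreducible over $\C$.
Hence the conclusion of Corollary \ref{cor:indep} holds for these tables.
\end{theorem}

{\it Proof}.
First let $I=2$, and put $x_j=p_{1j}/p_{2j}$ and $r=r_1$.
Up to a monomial, $Z$ is the coefficient $W(x)$ of $t^r$ in $\Phi=\prod_j(1+x_jt)^{c_j}$, where $0<r<\sum c_j$.

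We claim that $W$ has no critical point in the torus.
Suppose that $x$ is one, and let $y_1,\ldots,y_q$ be the distinct values of the $x_j$.
Put $Q=\prod_i(1+y_it)$ and $\Psi=\Phi/Q=\sum\psi_it^i$.
The coefficient of $t^{r-1}$ vanishes in each $\Phi/(1+y_it)$, and the $Q/(1+y_it)$ span the polynomials of degree less than $q$.
Hence $\psi_{r-1}=\cdots=\psi_{r-q}=0$.
We also have $Q\Psi'=R\Psi$ with $\deg R<q$.
This expresses $(i+1)\psi_{i+1}$ as a linear combination of $\psi_i,\ldots,\psi_{i+1-q}$.
So $\psi_i=0$ for all $i\ge r-q$, which contradicts $\deg\Psi=\sum c_j-q$.

The polytope $\New(W)=\{0\le u_j\le c_j,\ \sum u_j=r\}$ has dimension $J-1\ge2$.
Every initial form of $W$ is a monomial, or a monomial times a polynomial of the same type as $W$.
So no initial form has a singular zero in the torus.
We now use the standard argument for such polynomials (cf.\ \cite{khov}).
On the projective toric variety of $\New(W)$, the zero set of $W$ is an ample divisor and hence is connected \cite[III.7.9]{hart}.
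If $W=ff'$ with neither factor a monomial, the divisors of $f$ and $f'$ meet in some torus orbit.
This gives a common zero of $\ini_wf$ and $\ini_wf'$ in the torus for some $w$, which is a singular zero of $\ini_wW$.
This proves the case $I=2$, and by symmetry the case $J=2$.

Let $I,J\ge3$, and let $Z^*$ be $Z$ divided by its largest monomial divisor.
Setting rows $2,\ldots,I$ of $p$ equal turns $Z$ into a constant multiple of the polynomial of the $2\times J$ table in which these rows are merged.
The least value of $u_{1j}$ is $\max(0,r_1+c_j-\sum_ir_i)$ for both tables.
Thus the specialization of $Z^*$ is irreducible and is not divisible by any $p_{1j}$.
Each factor of $Z^*$ is homogeneous in the first row and keeps its degree in that row under the specialization.
Therefore at most one irreducible factor, counted with multiplicity, involves the first row.

The same holds for every row and every column.
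Every $p_{ij}$ occurs in $Z^*$, since the marginal sums are positive.
So the factor for row $i$ is the factor for column $j$, for all $i$ and $j$. \qed

\section{Edges of the Newton Polytope}\label{sec:edges}

From now on $A$ satisfies the hypotheses of Theorem \ref{th:main}.
After a change of coordinates we may assume $\Z A=\Z^d$.
Since the columns are distinct, every non-zero element of $L$ has at least three non-zero entries.
Let $\Delta$ be the least common multiple of the non-zero $d\times d$ minors of $A$.

The hyperplanes spanned by columns cut the cone $\R_{\ge0}A$ into open chambers.
Fix a point $\omega$ of a chamber whose coordinates are linearly independent over $\Q$.
Fix also a closed ball $\Omega$ about $\omega$ inside the chamber, and a class $\rho+\Delta\Z^d$.
We let $\beta$ run over the points of this class in $X\Omega$, with $X$ large.
It suffices to prove the theorem for almost all such $\beta$, and we may shrink $\Omega$ as we please.
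Indeed, for each $\rho$, finitely many of the resulting balls cover all but an arbitrarily small volume of the part $|\beta|\le1$ of the cone.

Implied constants, and constants called $C$, depend only on $A$, $\Omega$ and other data fixed independently of $X$.
We put
\[
 D=X^{1/5},\qquad H=X^{2/9}.
\]
We need the following consequence of \cite[Theorem 1.1]{kouk}, applied with a fixed modulus.

\medskip\noindent
(P) {\it Fix $1/6<\theta<1$ and $C>1$.
For all $y\in[X/C,CX]$ outside a set of measure $o(X)$, the interval $(y-2X^\theta,y-X^\theta]$ contains $\gg X^\theta/\log X$ primes congruent to $1$ modulo $\Delta$.}
\medskip

A bounded shift of $y$ changes the count by $O(1)$.
So (P) also holds for all but $o(X)$ points $y$ of any fixed arithmetic progression.

The polytope $P_\beta=\{u\ge0 \mid Au=\beta\}$ is simple, and its normal fan depends only on the chamber.
We label a face by its support $S\subset\{1,\ldots,n\}$; its dimension is $|S|-d$.
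For a vertex $\sigma$, let $u_\sigma(\gamma)$ be the solution of $Au=\gamma$ supported on $\sigma$.
The non-zero entries of $u_\sigma(\beta)$ are $\asymp X$.
By linear programming duality, each weight is congruent modulo ${\rm Im}\,A^T$ to a weight $w\ge0$ whose zero set is a face $S$.
The next lemma is Gomory's group relaxation \cite{gomory}.

\begin{lemma}\label{lm:face}
For such $w$ there is a non-empty set $V\subset\{0,\ldots,\Delta-1\}^{S^c}$, independent of $\beta$, such that
\[
 \ini_wZ(\beta)=\sum_{v\in V}\frac{p^v}{v!}\,Z_{A_S}(\beta-Av).
\]
Each summand has a Newton polytope of dimension $|S|-d$.
\end{lemma}

{\it Proof}.
Let $V$ be the set of minimizers of $w\cdot v$ over $v\in\N^{S^c}$ with $\rho-Av\in\Z A_S$.
Such $v$ exist because $\Z^d/\Z A_S$ is a finite group generated by the remaining columns.
A minimizer has entries less than $\Delta$, because $\Delta\Z^d\subset\Z A_S$.
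For $v\in V$, the polytope $\{u_S\ge0\mid A_Su_S=\beta-Av\}$ contains a ball of radius $\asymp X$ in its affine hull, so its integer points span that hull. \qed

\medskip
Let $w_S$ be the weight which is zero on $S$ and has entries $1,\Delta,\Delta^2,\ldots$ elsewhere.
For this weight, $V$ is a single point.

By the lemma, $\New(Z)$ has $O(1)$ vertices and edges.
An edge has length $O(1)$ unless $|S|=d+1$ and $V$ is a single point, in which case we call it \emph{long}.
The integer points of a long edge are $u+jg$, $0\le j\le N$, where $g$ is a primitive generator of ${\rm Ker}\,A_S$.
If the edge $S$ of $P_\beta$ is the vector $\lambda(\beta)g$, then $\lambda$ is a linear form and $N=\lambda(\beta)+O(1)\asymp X$.
The corresponding initial form is a monomial times the \emph{edge polynomial}
\[
 E(x)=\sum_{j=0}^N\frac{u!}{(u+jg)!}\,x^j,\qquad x=p^g.
\]

For an integer $j$, write $[t]_j$ for the rational function $t!/(t+j)!$ of $t$.

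\begin{lemma}\label{lm:param}
Let $K$ be a field of characteristic $\ell>0$, and let $e_0,\ldots,e_N\in K^*$ with $N\ge2$.
Let $j_0$ and $h\ne0$ be integers with $|j_0|+N|h|<\ell/2$.
Then $\sum_{j=0}^Ne_j[t]_{j_0+jh}\,x^j$ is irreducible and separable over $K(t)$, and its Galois group is doubly transitive on the roots.
\end{lemma}

{\it Proof}.
For $|j|,|m|<\ell/2$ we have
\begin{equation}\label{eq:step}
 \ord_{t=-m}[t]_j=\epsilon_m-{\bf 1}_{\{j\ge m\}},
\end{equation}
where $\epsilon_m={\bf 1}_{\{m\le0\}}$ does not depend on $j$.
Reversing the polynomial if necessary, assume $h>0$.
At $m=j_0+ih$, the Newton polygon is a segment of width $i$ and height $1$ followed by a horizontal segment.
The choice $i=N$ gives irreducibility, and $N<\ell$ gives separability.
For $i=N-1$, the polynomial splits over the completion into a linear factor and an irreducible factor.
So the stabilizer of a root is transitive on the other roots. \qed

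\begin{lemma}\label{lm:edge}
Fix an algebraic number $x_0\ne0$.
For almost all $\beta$, every long edge has the following properties.
\begin{enumerate}
\item $E(x_0)\ne0$.
\item There are a prime $\ell$ and an integer $s$ with $2\le s\ll D$ such that, over the maximal unramified extension of $\Q_\ell$, the polynomial $E$ is a product of $s$ distinct linear factors and an irreducible factor of degree $N-s$.
\end{enumerate}
\end{lemma}

{\it Proof}.
There are $O(1)$ pairs $(S,v)$, so we fix one.
Exactly one coordinate $i_0\in S$ is bounded at the end $j=0$, and exactly one coordinate $i_1\in S$ is bounded at the end $j=N$.
We have $g_{i_0}>0>g_{i_1}$.
Once the bounded number $u_{i_0}$ is fixed, the $d$ integers $u_i\asymp X$, $i\in S\setminus\{i_0\}$, determine $\beta$.
We use them to count exceptions.

For $i\in{\rm supp}\,g$ let $M_i=\max_j(u_i+jg_i)$.
Then $M_{i_0}=g_{i_0}N+O(1)$ and $M_{i_1}=|g_{i_1}|N+O(1)$, while $M_i=u_i+\max(g_i,0)N$ for the other $i$.
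Up to $O(1)$ these are linear forms in $\beta$.
They are distinct, except that the first two agree when $g_{i_0}=-g_{i_1}$.
Let $T={\rm supp}\,g\setminus\{i_0,i_1\}$ in that case, and $T={\rm supp}\,g$ otherwise.
The set $T$ is not empty.

After discarding $O(DX^{d-1})$ points $\beta$, there is $c\in T$ with $M_c>M_i+2D$ for all other $i\in T$.
Reversing the edge if necessary, we assume $g_c<0$, so that $M_c=u_c$.
For all but $o(X)$ values of $u_c$, (P) lets us choose a prime $\ell\in(u_c-2D,u_c-D]$ depending only on $u_c$.
Put $s=\lfloor(u_c-\ell)/|g_c|\rfloor\asymp D$.
We also discard those $\beta$ for which some $u_i$ with $i\in{\rm supp}\,g\setminus\{i_0,c\}$ is within $CD$ of a multiple of $\ell$, where $C$ is large.

We now compute the $\ell$-adic order of the coefficient of $x^j$.
The coordinate $c$ contributes $0$ for $j\le s$ and $1$ for $j>s$.
The other coordinates in $T$ stay below $\ell$ and contribute $0$.
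If $g_{i_0}=-g_{i_1}$, these two coordinates together contribute the factor
\[
 \binom{R}{u_{i_0}+jg_{i_0}}\Big/\binom{R}{u_{i_0}},\qquad R=u_{i_0}+u_{i_1}.
\]
Since $R$ is far from multiples of $\ell$, this factor is $\ell$-integral, and it is a unit for $j\le s$ and for $j=N$.
So the Newton polygon of $E$ has vertices $(0,0)$, $(s,0)$, $(N,1)$.
Its second segment gives the irreducible factor of degree $N-s$.

Choose $i\in{\rm supp}\,g\setminus\{i_0,c\}$ and fix all the parameters except $u_i$.
The reduction of $E$ is $\sum_{j\le s}e_j[t]_{jg_i}x^j$ evaluated at $t=u_i$, where $e_j\in\F_\ell^*$.
For large $\ell$ the number $x_0$ is a unit at any place over $\ell$.
By Lemma \ref{lm:param} over $\bar\F_\ell$, the discriminant of this polynomial and its values at the reductions of $x_0^{\pm1}$ are non-zero rational functions of $t$.
Their degrees are $O(D^2)$.
Discarding $O(D^2)=o(X)$ values of $u_i$, we obtain item 1 for either orientation of the edge.
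Item 2 follows from Hensel's lemma. \qed

\begin{lemma}\label{lm:fixed}
Let $f\in\Q[p]$ be a fixed prime polynomial which is not a monomial.
Then $f\nmid Z(\beta)$ for almost all $\beta$.
\end{lemma}

{\it Proof}.
We may assume that $f$ has an $A$-degree $\gamma$.

Suppose first that, for every vertex $\sigma$ of $P_\beta$, the polynomial $f$ has a term supported on $\sigma$.
Its exponent is $u_\sigma(\gamma)$, and these exponents include all vertices of $\New(f)$.
So they differ for some adjacent vertices $\sigma,\sigma'$.
For $S=\sigma\cup\sigma'$, the form $\ini_{w_S}f$ is a monomial times a polynomial in $p^g$ with a root $x_0\ne0$.
If $f\mid Z(\beta)$, then $x_0$ is a root of a long edge polynomial, and Lemma \ref{lm:edge} applies.

Now suppose that $f$ has no term supported on some vertex $\sigma$.
Set $p_i=1$ for $i\in\sigma$, and call the remaining variables $z$.
Then $f$ vanishes at $z=0$ and is not divisible by any $z_j$.
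Let $f_1\in\C[z]$ be a prime factor of it with $f_1(0)=0$.
With $\Lambda=\rho+\Z A_\sigma$ and $Z_\alpha=Z_{A_{\sigma^c}}(\alpha;z)$, we have
\[
 Z(\beta)=\sum_{\alpha\in\Lambda}\frac{Z_\alpha}{(A_\sigma^{-1}(\beta-\alpha))!}.
\]
Let $\mathfrak m$ be the ideal of the origin and fix $q$.
Modulo $\mathfrak m^q$, only the finitely many $\alpha$ with $Z_\alpha\neq0$ and $|\alpha|<q$ contribute.
After multiplication by a common factorial, their coefficients are products of falling factorials in the entries of $A_\sigma^{-1}(\beta-\rho)$.
These are polynomials in $\beta$ with distinct leading monomials, hence linearly independent.

If the lemma fails, then $f$ divides $Z(\beta)$ for $\gg X^d$ points $\beta$, for arbitrarily large $X$.
No fixed non-zero polynomial vanishes at all of these points.
So $Z_\alpha\in(f_1)+\mathfrak m^q$ for all $\alpha\in\Lambda$ and all $q$.
By Krull's intersection theorem, $f_1$ divides every $Z_\alpha$.

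Take a zero $z$ of $f_1$ with non-zero coordinates.
Summing over the characters $\chi$ of $\Z^d/\Z A_\sigma$, we get
\[
 \sum_\chi\overline{\chi(\rho)}\exp\Big(\tau\sum_{j\notin\sigma}\chi(a_j)z_jt^{a_j}\Big)
 =[\Z^d:\Z A_\sigma]\sum_{\alpha\in\Lambda}Z_\alpha(z)\,t^\alpha\tau^{|\alpha|}=0 .
\]
The $a_j$ with $j\notin\sigma$ are distinct and generate $\Z^d/\Z A_\sigma$.
So for generic $t$ the inner sums take distinct values for distinct $\chi$.
This contradicts the linear independence of exponential functions of $\tau$. \qed

\section{Small Factors and a Lucas Congruence}\label{sec:lucas}

We call a factor of $Z(\beta)$ \emph{small} if its Newton polytope has diameter at most $C_0D$.
Here $C_0$ is any constant fixed in advance.

\begin{lemma}\label{lm:height}
If $f$ is a small factor of $Z(\beta)$ with coprime integer coefficients, then these coefficients are at most $\exp(CD\log^2X)$ in absolute value.
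\end{lemma}

{\it Proof}.
Let $w=w_\sigma$ for a vertex $\sigma$, and let $u^0$ be the exponent of $\ini_wZ$.
For any other exponent $u$ of $Z$, put $q=w\cdot(u-u^0)\ge1$.
The entries of $u^0$ outside $\sigma$ are bounded, and $u$ is determined by its entries outside $\sigma$.
Hence $\|u-u^0\|_1\le Cq$.

Substitute $p_i\tau^{w_i}$ for $p_i$, and divide $Z$, $f$ and $Z/f$ by their initial terms.
They become polynomials in $\tau$ with constant term $1$, and $f$ has degree $O(D)$ in $\tau$.
The coefficient of $Z$ belonging to $u$ becomes $c_u=u^0!/u!$.

For a prime $\ell$ put
\[
 \theta_\ell=C\sum_{i=1}^n\sum_{j=1}^{|\beta|}\frac{\ord_\ell(u_i^0+j)}{j}.
\]
The denominator of $c_u$ divides the product of the $u_i^0+j$ over all $i$ and $1\le j\le\min(Cq,|\beta|)$.
So $\ord_\ell\,c_u\ge-q\theta_\ell$.
By Gauss's lemma, with $\tau$ given valuation $\theta_\ell$, the same bound holds for the coefficients of $\tau^q$ in $f$.
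Since $\sum_\ell\theta_\ell\log\ell\ll\log^2X$, the normalized $f$ has a common denominator at most $\exp(CD\log^2X)$.

Next, $|c_u|\le|\beta|^{Cq}$, and at most $(Cq)^n$ exponents have a given $q$.
So for $|p_1|=\cdots=|p_n|=1$, the normalized $Z$ has no zero with $|\tau|\le X^{-C'}$, where $C'$ is a large constant.
The same is true of $f$, and therefore $|f|\le(1+X^{C'})^{O(D)}$ at $\tau=1$.
This bounds its coefficients as well. \qed

\medskip
We now construct $\beta_0$.
Let $\|A\|$ be the largest absolute value of an entry of $A$.
Fix a non-zero integral linear form $\phi$ which is non-negative on the columns, and a rational number $\eta\ge0$.
Fix a non-empty relatively open subset $B$ of the hyperplane $\phi=\eta$, contained in $\R_{\ge0}A$, on which $|b|<1/(3\|A\|)$.
These data are specified in sections \ref{sec:two} and \ref{sec:general}.

The set $B+(-1,1)\omega$ is open.
By Kronecker's theorem it contains $\tau\omega-\beta_1$ for some arbitrarily large $\tau$ and some $\beta_1\in\rho+\Delta\Z^d$.
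We fix such a $\beta_1$, with $\tau$ so large that $\beta_1$ lies in $\N A$ and in the interior of the cone.
Then $\omega$ lies in the open cone $\R_{>0}(\beta_1+B)$, and we shrink $\Omega$ into this cone.
Every $\beta$ now has the form
\[
 \beta=y(\beta_1+b),\qquad y=\frac{\phi(\beta)}{\phi(\beta_1)+\eta}\asymp X,
\]
with $b$ in a fixed compact subset of $B$.

Call a prime $\ell$ \emph{admissible} for $\beta$ if $\ell\equiv1\pmod\Delta$ and $y-2H<\ell\le y-H$.
By (P), almost all $\beta$ have $\gg H/\log X$ admissible primes.
For such a prime set
\begin{equation}\label{eq:beta0}
 \beta_0=\beta-\ell\beta_1=yb+(y-\ell)\beta_1 .
\end{equation}
This point lies in the cone and in $\Delta\Z^d$, so $P_{\beta_0}$ is non-empty and has integral vertices.
Moreover $|\beta_0|<\ell/(2\|A\|)$.
Write $Y(\beta)=|\beta|!\,Z(\beta)\in\Z[p]$, and denote reduction modulo $\ell$ by a bar.
All coefficients of $Y(\beta_0)$ are prime to $\ell$, so
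\[
 \New(\bar Y(\beta_0))=P_{\beta_0}.
\]

We also have the congruence
\begin{equation}\label{eq:lucas}
 \bar Y(\beta)=\bar Y(\beta_0)\,\bar Y(\beta_1)^\ell ,
\end{equation}
which is of a familiar type (cf.\ \cite{svs}).
To prove it, note that $Y(\beta)$ is the coefficient of $t^\beta$ in $\Phi^{|\beta_0|}(\Phi^{|\beta_1|})^\ell$, where $\Phi=\sum p_it^{a_i}$.
Modulo $\ell$ this is the sum of $Y(\beta_0')Y(\beta_1')^\ell$ over $\beta_0'+\ell\beta_1'=\beta$ with $|\beta_0'|=|\beta_0|$.
The entries of $\beta_0'-\beta_0$ are divisible by $\ell$ and at most $2\|A\||\beta_0|<\ell$ in absolute value.
So only $\beta_0'=\beta_0$ occurs.

\begin{proposition}\label{prop:small}
For almost all $\beta$ the following holds.
If $Z(\beta)$ has a small factor $f$ which is irreducible over $\Q$, then $f$, scaled to have coprime integer coefficients, satisfies
\[
 \bar f\mid\bar Y(\beta_0),\qquad \New(\bar f)=\New(f)
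\]
for some admissible prime.
\end{proposition}

{\it Proof}.
Take $f$ to be a polynomial not divisible by any variable; its degree is $O(D)$.
By Lemma \ref{lm:fixed}, we may assume that $f$ is not among the finitely many prime factors of $Y(\beta_1)$.
For each variable occurring in both $f$ and $Y(\beta_1)$, choose a non-zero coefficient of their resultant in that variable.
Let $R$ be the product of these integers and of the coefficients of $f$ at the $O(1)$ vertices of $\New(f)$.

Since $Y(\beta_1)$ is fixed, Lemma \ref{lm:height} gives $\log|R|\ll D\log^2X$.
So $R$ has $O(D\log X)=o(H/\log X)$ admissible prime factors, and some admissible $\ell$ does not divide $R$.
For this prime, $\New(\bar f)=\New(f)$ and $\bar f$ is coprime to $\bar Y(\beta_1)$.
Now apply (\ref{eq:lucas}). \qed

\section{Triangles and the Case $n-d=2$}\label{sec:two}

Let $n-d=2$.
The coordinates $g_1,\ldots,g_n$ are linear functions on the plane ${\rm Ker}\,A$, and their sum is zero.
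As $A$ is connected, they are non-zero and are not contained in two lines.
A minimal positively spanning subset consists of three vectors or of two opposite pairs.
In the second case, any vector off the two lines spans positively together with two of the four.
So, after renumbering, $g_1,g_2,g_3$ are pairwise independent and satisfy a relation with positive integer coefficients.

This relation is a vector of the row space of $A$.
It gives an integral linear form $\phi$ which is positive on $a_1,a_2,a_3$ and vanishes on the $d-1$ independent columns $a_4,\ldots,a_n$.
In section \ref{sec:lucas} we take this $\phi$, $\eta=0$, and $B$ in the relative interior of the cone spanned by $a_4,\ldots,a_n$.

By (\ref{eq:beta0}), $\phi(\beta_0)\asymp H$.
Every solution of $Au=\beta_0$ with $u_1,u_2,u_3\ge0$ has $u_j\asymp X$ for $j\ge4$.
Thus $P_{\beta_0}$ is a lattice triangle, and it is a translate of a fixed triangle dilated by the factor $\phi(\beta_0)$.

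\begin{proposition}\label{prop:triangle}
For almost all $\beta$ and every admissible $\ell$, the polynomial $\bar Y(\beta_0)$ is irreducible over $\bar\F_\ell$.
\end{proposition}

{\it Proof}.
Fix $\ell$ and the value of $\phi(\beta_0)$.
Let $u^0$ be the vertex of $P_{\beta_0}$ with $u^0_2=u^0_3=0$.
The triangle $\mathcal T=P_{\beta_0}-u^0$ and the entry $u_1^0$ are now fixed.
Up to a monomial, $\bar Y(\beta_0)$ is the value at $t_j=u_j^0$ of
\[
 G=\sum_{g\in\mathcal T\cap L}\frac{\prod_{j\ge4}[t_j]_{g_j}}{(u_1^0+g_1)!\,g_2!\,g_3!}\;p^g .
\]

We first show that $G$ is irreducible over the algebraic closure of $\F_\ell(t_4,\ldots,t_n)$.
Let $G_1,\ldots,G_e$ be its irreducible factors.
The Newton polygon of each is homothetic to $\mathcal T$.
The direction of a side of $\mathcal T$ has at least three non-zero entries, and one of its first three entries is zero.
So some $g_j$ with $j\ge4$ varies along the side.
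By Lemma \ref{lm:param}, the polynomial of each side has simple roots.
The factors therefore partition the roots of each side into $e$ non-empty blocks.

Let $K$ be the algebraic closure of $\F_\ell(t_5,\ldots,t_n)$, and let $\Gamma$ be the automorphism group of the algebraic closure of $K(t_4)$ over $K(t_4)$.
It permutes the factors and their blocks.
By Lemma \ref{lm:param}, it is doubly transitive on the roots of each side along which $g_4$ varies.
There are at least two such sides, so $\Gamma$ is transitive on the factors.
If $g_4$ is constant on the third side, the roots of that side lie in $K$.
Then $\Gamma$ fixes every factor, and $e=1$.

Suppose that $g_4$ varies along all three sides and that $e>1$.
By double transitivity every block is a single root, so each side has lattice length $e\asymp H$.
Let $m_0$ be the least value of $g_4$ on $\mathcal T$.
Along the two sides leaving the corresponding vertex, $g_4$ increases by constants $h$ and $h'$ per lattice step.
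These are distinct because $g_4$ varies along the third side, and we may assume $h<h'$.

Apply (\ref{eq:step}) at the place $t_4=-(m_0+eh)$.
The first side polynomial is irreducible over the completion.
So the decomposition group is transitive on the factors, and hence on the roots of the second side.
Those roots must then have equal valuations.
But the Newton polygon of the second side has a break at $\lceil eh/h'\rceil$, which is less than $e$ because $e\ge h'$.
This contradiction shows that $e=1$.

To specialize $t$, we use Gao's form \cite[Theorem 2.3]{gao2} of a criterion of Ruppert \cite{ruppert}.
Let $G(x_1,x_2)$ have bidegree $(m_1,m_2)$ over a field of characteristic greater than $(2m_1-1)m_2$, with $\gcd(G,\partial_1G)=1$.
Consider the linear system
\[
 \partial_2(R_1/G)=\partial_1(R_2/G),\qquad
 \deg R_1\le(m_1-1,m_2),\quad \deg R_2\le(m_1,m_2-1),
\]
in which $R_1$ determines $R_2$.
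The criterion says that the dimension of its solution space is the number of absolutely irreducible factors of $G$.

Using a fixed basis of $L$ and clearing denominators, write our $G$ as a polynomial in $x_1,x_2$ not divisible by either variable.
It has degree $O(H)$ in $x$ and in $t$, and $H^2=o(\ell)$.
So the system has $O(H^2)$ unknowns and a one-dimensional solution space.
Multiply a non-zero minor of maximal size by a non-zero coefficient of ${\rm Res}_{x_1}(G,\partial_1G)$.
This gives a non-zero polynomial in $t$ of degree $O(H^3)$.

Suppose that this polynomial does not vanish at $t=(u_j^0)$.
The specialized $G$ still has Newton polygon $\mathcal T$, so it has no factor in $x_2$ alone, and the gcd condition holds.
Its solution space has dimension at most one, so it is absolutely irreducible.

Since $0<u_j^0<\ell$, at most $O(H^3\ell^{d-2})$ points $\beta_0$ fail.
There are $O(XH)$ choices of $\ell$ and $\phi(\beta_0)$, and $\beta=\beta_0+\ell\beta_1$.
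So $O(H^4X^{d-1})=O(X^{d-1/9})$ points $\beta$ fail. \qed

\medskip
We may thus assume that $\beta$ has an admissible prime and satisfies Proposition \ref{prop:triangle}.
Consider any factorization of $Z(\beta)$ over $\bar\Q$, and reduce it at a place over this prime.
By (\ref{eq:lucas}), the reduction of one factor is divisible by $\bar Y(\beta_0)$.
Hence:

\medskip\noindent
(W) {\it In any factorization of $Z(\beta)$, some factor has a Newton polygon of width $\gg H$ in every direction.}

\medskip
{\it Proof of Theorem \ref{th:main} for $n-d=2$}.
There is one long edge of $\New(Z)$ for each side $\lambda_e(\beta)g^e$ of $P_\beta$.
We orient the sides cyclically.
By Lemma \ref{lm:edge}, one $\Q$-irreducible factor of $Z$ carries all but $O(D)$ of the length of the long edge $e$.
Let $f$ be such a factor, let $\mathcal E\neq\emptyset$ be the set of the $e$ which it carries, and put $f'=Z/f$.
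The boundary of $\New(f)$ closes up, so
\[
 \sum_{e\in\mathcal E}\lambda_e(\beta)g^e=O(D).
\]
After discarding $O(DX^{d-1})$ points, we may assume that the left side vanishes identically in $\beta$.

Changing $\beta$ by a multiple of $a_i$ moves only the constraint $u_i\ge0$, up to a translation of the polygon.
So the vectors $(\lambda_e(\beta))_e$ span the space of all relations among the $g^e$.
Consequently there is a linear map of the plane which fixes $g^e$ for $e\in\mathcal E$ and kills $g^e$ for $e\notin\mathcal E$.
If $\mathcal E$ is not the set of all sides, each of these two families lies on a line.
Then both $\New(f)$ and $\New(f')$ have width $O(D)$ in some direction, contrary to (W).

So $\mathcal E$ contains all sides, and $f'$ is small.
If $f'$ is not a monomial, apply Proposition \ref{prop:small} to one of its $\Q$-irreducible factors.
This gives a non-monomial divisor of $\bar Y(\beta_0)$ of diameter $O(D)=o(H)$, contrary to Proposition \ref{prop:triangle}.
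Hence $Z$ is irreducible over $\Q$.

Its $m$ absolutely irreducible factors are then conjugate, and their Newton polygons are translates of $\frac1m\New(Z)$.
By (W), $X/m\gg H$.
Fix a long edge, and take $\ell$ and $s$ from Lemma \ref{lm:edge}.
The roots of the edge polynomial are simple, and each factor has $N/m\gg H$ of them, which is more than $s$.
A factor having one of the $s$ unramified roots is stable under the inertia group at $\ell$.
It also has one of the other $N-s$ roots, and therefore has all of them.
So $N/m>N/2$ and $m=1$. \qed

\section{General Configurations}\label{sec:general}

{\it Proof of Theorem \ref{th:main} for $n-d\ge3$}.
At a vertex $\sigma$ of $P_\beta$, the edge directions form a basis of ${\rm Ker}\,A$ consisting of circuits.
Join two of these circuits if their supports meet.
The resulting graph is connected, since otherwise ${\rm Ker}\,A$ would split.

Call a two-dimensional face $S$ \emph{linked} if it is spanned at some vertex by two joined circuits.
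Then $A_S$ is the direct sum of a connected configuration with two-dimensional kernel and some independent columns.
The latter contribute only a monomial to $Z_{A_S}$.
By Lemma \ref{lm:face} and section \ref{sec:two}, for almost all $\beta$ the form $\ini_{w_S}Z$ is irreducible over $\C$ for every linked $S$.
So exactly one prime factor $f_S\in\C[p]$ of $Z$, counted with multiplicity, has a non-monomial $w_S$-initial form.

Let $f$ be any polynomial divisor of $Z$, with $A$-degree $\gamma$, and let $w\ge0$ have zero set $\sigma$.
By Lemma \ref{lm:face}, the exponents of $\ini_wf$ have entries less than $\Delta$ outside $\sigma$.
They are therefore equal to $u_\sigma(\gamma)+O(1)$.
Perturbing $w_S$ towards the vertices of $S$, we conclude that
\begin{equation}\label{eq:collapse}
 \ini_{w_S}f \mbox{ is a monomial}\ \Longrightarrow\
 u_\sigma(\gamma)-u_{\sigma'}(\gamma)=O(1)\ \mbox{ for all vertices $\sigma,\sigma'$ of $S$.}
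\end{equation}

Suppose that linked faces $S$ and $S'$ share an edge $[\sigma,\sigma']$ and that $f_S\ne f_{S'}$.
Apply (\ref{eq:collapse}) to $Z/f_S$ on $S$ and to $f_S$ on $S'$.
Adding the results gives $u_\sigma(\beta)-u_{\sigma'}(\beta)=O(1)$, which is false.
So $f_S=f_{S'}$.
Every edge lies in a linked face, and both the graphs at the vertices and the edge graph of $P_\beta$ are connected.
Hence all $f_S$ equal one polynomial $f$.

By (\ref{eq:collapse}), the cofactor $f'=Z/f$ has a Newton polytope of bounded diameter.
No conjugate of $f$ can divide $f'$, so we may take $f$ and $f'$ to have rational coefficients.

It remains to show that $f'$ is a monomial.
Otherwise, let $f''$ be a $\Q$-irreducible factor of it.
In section \ref{sec:lucas} take $\phi=|\cdot|$, a small $\eta>0$, and $B$ inside the chamber of $\Omega$.
By (\ref{eq:beta0}), $\beta_0$ lies in this chamber, so $P_{\beta_0}$ and $P_\beta$ have the same normal fan.
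By Proposition \ref{prop:small}, $\New(f'')$ is a Minkowski summand of $P_{\beta_0}$.
It is not a point, so some two adjacent vertices of $P_{\beta_0}$ correspond to distinct vertices of $\New(f'')$.
For a linked face $S$ containing that edge, $\ini_{w_S}f''$ is not a monomial.
This contradicts the uniqueness of $f_S=f$. \qed

\medskip
{\it Remark} 1.
The theorem also describes the factorization for an arbitrary $A$ with distinct columns.
For almost all $\beta$, each connected component with kernel of dimension at least two contributes one irreducible factor.
Each component with one-dimensional kernel contributes a product of binomials, and the other components contribute monomials.

\medskip
{\it Remark} 2.
The proof gives no rate for the exceptional set, because Kronecker's theorem is used without one.
Nor does it decide irreducibility on a prescribed ray.
Example \ref{ex:0134} shows that rays containing infinitely many exceptions exist, and we have not classified them.

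\end{document}
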